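# On the Universality of the PieClam Encoder: Maximum Likelihood Needs a Tower of Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

PieClam and its prior-free version IeClam are graph autoencoders based on inclusive and exclusive communities. Their universality theorem concerns the decoder: every graph has some code of bounded dimension that reconstructs it. We ask whether the code chosen by the encoder, which maximizes the likelihood, also reconstructs the graph. We answer this for the pairwise cone, the code space in which these models are trained.

First, no fixed number of communities works. For every large $C$, there is a stochastic block model on whose samples all near-maximizers underestimate the edge density by an absolute constant. Second, if the number of communities may be tuned to the graph, then a budget independent of the graph does exist. Third, the optimal budget for cut error $\epsilon$ is a tower of twos of height $\Theta(1/\epsilon)$, although exponentially many communities suffice for the decoder. Equivalently, the best of the maximum likelihood fits with $1,\ldots,C$ communities has worst-case error $\Theta(1/\log^* C)$.

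## 1 Introduction

Community affiliation models describe a graph by assigning to each node a vector of memberships in overlapping communities. In BigClam [18], two nodes are connected with probability $1-e^{-x}$, where $x$ is the inner product of their vectors, and the vectors are fitted by maximum likelihood. Zilberg and Levie [19] replaced the inner product by the Lorentz inner product. The resulting model is called IeClam, or PieClam when a prior on the code space is also learned. They proved that these models are universal: for every tolerance there is a dimension in which every graph has a code that decodes to within that tolerance.

The codes in that proof come from the weak regularity lemma [9], and the likelihood plays no part in their construction. An autoencoder, however, returns the code selected by its encoder. This raises the following question.

> *If the likelihood is maximized globally, how many communities does IeClam need in order to reconstruct every graph?*

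Related results suggest a polynomial answer. When linear combinations of cliques are fitted in Frobenius norm, the optimizer has cut error at most $\epsilon$ for some number of communities of order at most $\epsilon^{-2}$ [7]. Analogous bounds hold for loss minimization over neural networks [4]. To our knowledge, no bound that is uniform over graphs was known for the maximum likelihood encoder of a Clam model.

**Our Contribution.** We show that the answer is finite but of tower type, and we determine the height of the tower up to a constant factor.

- **No dimension can be fixed in advance** (Theorem 4). A single graph can defeat all dimensions from $C$ to $2^{\Omega(\sqrt C)}$, and the failure is visible in the total number of edges.
- **A tuned dimension suffices** (Theorem 6). There is a list of $O(1/\epsilon)$ dimensions such that, for every graph, maximum likelihood has cut error at most $\epsilon$ at one of them. The largest is at most a tower of height $O(1/\epsilon)$.
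- **The tower is necessary** (Theorem 7). There are graphs on which every dimension up to a tower of height $\Omega(1/\epsilon)$ has cut error at least $\epsilon$.

Thus, the decoder has the complexity of the weak regularity lemma, while the encoder has tower-type complexity, like Szemerédi's lemma. The lower bounds hold for all near-maximizers and for arbitrarily large samples from fixed block models. They are therefore not caused by local optima, tie-breaking, or lack of data.

The proofs are in Appendix A. Appendix B discusses earlier work and the origins of the techniques.

## 2 Community Affiliation Models and Their Encoder

### 2.1 Notations

Graphs are simple and undirected, with node set $[N]$ and adjacency matrix $\mathbf A$. A *dyad* is an ordered pair of nodes, and a *rectangle* is a product set $\mathcal U\times\mathcal V$. Apart from outer products $\mathbf u\mathbf v^\top$ and the Lorentz form, all operations on matrices are entrywise.

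For a matrix $\mathbf M$, possibly rectangular, $\langle\mathbf M\rangle$ is the mean of its entries. We write
$$\langle\mathbf M\rangle_{\mathcal S}=\langle \mathbf 1_{\mathcal S}\mathbf M\rangle,\qquad \|\mathbf M\|_1=\langle|\mathbf M|\rangle,\qquad \|\mathbf M\|_\square=\max_{\mathcal U,\mathcal V}|\langle\mathbf M\rangle_{\mathcal U\times\mathcal V}|.$$
The *blocks* of a partition of $[N]$ are the products of two of its classes. A *step matrix* is constant on each block.

Logarithms are natural. We set $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$, and let $\log^*C$ be the least $h$ with $\operatorname{tow}(h)\ge C$.

### 2.2 The Decoder

In IeClam, node $n$ has a feature $\mathbf f_n=(\mathbf t_n,\mathbf s_n)$ in the *pairwise cone*
$$\mathcal T=\{(\mathbf t,\mathbf s)\in\mathbb R^{2C}:|s^c|\le t^c\text{ for all }c\in[C]\}.$$
We count each pair of axes $(t^c,s^c)$ as one community. The decoded edge probabilities are
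$$\mathbf P=1-e^{-\mathbf X},\qquad x_{n,m}=\mathbf t_n^\top\mathbf t_m-\mathbf s_n^\top\mathbf s_m.$$
In the coordinates $(t^c\pm s^c)/\sqrt2$, the set of attainable matrices $\mathbf X$ is
$$\mathcal K_C=\Big\{\sum_{c=1}^C(\mathbf u_c\mathbf v_c^\top+\mathbf v_c\mathbf u_c^\top):\ \mathbf u_c,\mathbf v_c\in\mathbb R_+^N\Big\}.$$

Every symmetric non-negative step matrix with $K$ classes lies in $\mathcal K_K$. Indeed, take $\mathbf u_c$ to be the indicator of class $c$, and $\mathbf v_c$ to be half of the corresponding row. By the weak regularity lemma [9], $C=2^{O(1/\epsilon^2)}$ therefore suffices for the *existence* of a code with $\|\mathbf A-\mathbf P\|_\square\le\epsilon$.

### 2.3 The Maximum Likelihood Encoder

For $\mathbf Q\in[0,1]^{N\times N}$ and $\mathbf X\ge0$, define
$$\Lambda(\mathbf Q)=-\langle\mathbf A\log\mathbf Q+(1-\mathbf A)\log(1-\mathbf Q)\rangle,\qquad \ell(\mathbf X)=\Lambda(1-e^{-\mathbf X}).$$
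Here and below, a term multiplied by a zero entry of $\mathbf A$ or $1-\mathbf A$ is omitted. The IeClam log likelihood is $-\frac{N^2}{2}\ell(\mathbf X)$. We include the diagonal dyads, as in the first form of the likelihood in [19]. Theorems 4, 6 and 7 hold with the same proofs if these dyads are omitted from the loss, the cut norm and the block averages.

Let $\ell_C=\inf_{\mathbf X\in\mathcal K_C}\ell(\mathbf X)$, which lies in $[0,\log2]$. The infimum need not be attained, so we consider near-optimizers.

**Definition 1.** An *$\eta$-optimal $C$-fit* of $\mathbf A$ is a matrix $\mathbf X\in\mathcal K_C$ with $\ell(\mathbf X)\le\ell_C+\eta$. Its *reconstruction* is $\mathbf P=1-e^{-\mathbf X}$.

## 3 Universality of the Encoder

### 3.1 Measuring the Reconstruction Error

Universality in [19] is stated in the log cut distance, which for an unweighted graph is
$$D_\square(\mathbf P\|\mathbf A)=\inf_{0<d\le1}\big(d+\|\mathbf X-\log(1/d)\mathbf A\|_\square\big).$$
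For the encoder, this distance gives a negative answer for a simple reason. On a random graph, a small log cut distance forces overconfident predictions, whose likelihood is worse than that of a fair coin.

**Claim 2.** *For every $C_{\max}$ there is a graph such that, for all $C\le C_{\max}$, every $0.2$-optimal $C$-fit has $D_\square(\mathbf P\|\mathbf A)\ge1/50$.*

This is not a fault of the encoder, since the constant $1/2$ is a good description of such a graph. We therefore ask only that the reconstruction predict the number of edges between any two sets of nodes.

**Definition 3.** The *encoder error* of $\mathbf A$ with $C$ communities is
$$\operatorname{err}_C(\mathbf A)=\lim_{\eta\downarrow0}\ \sup\{\|\mathbf A-\mathbf P\|_\square:\mathbf X\text{ is an }\eta\text{-optimal }C\text{-fit}\}.$$

All bounds below apply to every near-optimal fit, so they remain true if the supremum is replaced by an infimum.

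### 3.2 No Fixed Dimension Is Universal

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for every sufficiently large integer $r$, there are arbitrarily large bipartite graphs with the following property. For every $r^2<C\le2^{c_0r}$, every $c_0$-optimal $C$-fit satisfies*
$$\langle\mathbf A\rangle-\langle\mathbf P\rangle\ge10^{-3}.$$

The starting point is that the gradient of the log likelihood with respect to $\mathbf X$ is proportional to $(\mathbf A-\mathbf P)/\mathbf P$, while the reconstruction error is $\mathbf A-\mathbf P$. We construct a graph and a code for which the gradient has at most exponentially small positive correlation with every rectangle, yet the error has constant mean. By convexity, the reconstruction stays near that of this code until exponentially many communities are available. We call such a graph a *trap*.

**Remark 5 (The prior).** PieClam maximizes $-\frac{N^2}{2}\ell(\mathbf X)+\sum_n\log p(\mathbf f_n)$ over the code and over a family of densities $p$. Fix $r$ and $C$ as above. Suppose that the family does not depend on $N$, is uniformly bounded, and contains a density bounded away from zero on bounded subsets of $\mathcal T$.

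The proof of Theorem 4 compares the fit with just one code, whose entries are bounded independently of $N$. In this comparison the prior contributes $O(1/N)$ to the normalized loss. Hence, for large $N$, the conclusion also holds for maximizers of the PieClam objective.

### 3.3 Universality With a Tuned Dimension

In practice, $C$ is a hyperparameter. We now allow it to depend on the graph, subject to a budget that depends only on the tolerance.

**Theorem 6.** *For every $0<\epsilon<1$ there is a list of $\lceil3/\epsilon\rceil$ integers, depending only on $\epsilon$ and bounded by $\operatorname{tow}(O(1/\epsilon))$, with the following property. For every graph there is a $C$ in the list such that every $(\epsilon^2/1000)$-optimal $C$-fit satisfies*
$$\|\mathbf A-\mathbf P\|_\square\le\epsilon.$$

Increment arguments usually gain $\epsilon^2$ from an error of size $\epsilon$, which would give height $\epsilon^{-2}$. We show that an error of size $\epsilon$ in a near-maximizer of the likelihood yields an entropy gain of order $\epsilon$ (Lemma 13). The resulting height is optimal.

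**Theorem 7.** *There is an absolute constant $c_2>0$ such that, for every integer $h\ge1$, there are arbitrarily large bipartite graphs with the following property. For every $1\le C\le\operatorname{tow}(h)$, every $(c_2/h)$-optimal $C$-fit satisfies*
$$\|\mathbf A-\mathbf P\|_\square\ge c_2/h.$$

**Corollary 8.** *We have $\inf_C\sup_{\mathbf A}\operatorname{err}_C(\mathbf A)>0$, whereas, as $C_{\max}\to\infty$,*
$$\sup_{\mathbf A}\ \min_{C\le C_{\max}}\operatorname{err}_C(\mathbf A)=\Theta\Big(\frac1{\log^*C_{\max}}\Big).$$

The first assertion follows from Theorem 4 for large $C$, and from Theorem 7 for the finitely many remaining values. The second combines Theorems 6 and 7.

**Remark 9 (Avoiding the tower).** Suppose that we keep the Lorentz product, drop the cone, and decode by $\mathbf P=1/(1+e^{-\mathbf X})$. The gradient is then proportional to $\mathbf A-\mathbf P$, and the argument of [4] applies.

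Indeed, suppose that an $\epsilon^2$-optimal fit errs by more than $\epsilon$ on $\mathcal U\times\mathcal V$. The logistic loss has second derivative at most $1/4$. Hence, adding the single community $\pm2\epsilon(\mathbf 1_{\mathcal U\times\mathcal V}+\mathbf 1_{\mathcal V\times\mathcal U})$, with the appropriate sign, lowers the loss by at least $2\epsilon^2$. The optimal loss therefore drops by at least $\epsilon^2$ from $C$ to $C+1$. It follows that at most $\epsilon^{-2}$ dimensions can fail.

## 4 Conclusion

We determined how many communities the maximum likelihood encoder of IeClam needs to reconstruct every graph in cut norm. No single dimension works for all graphs, and the optimal budget for a tuned dimension is a tower of height $\Theta(1/\epsilon)$. A universality theorem for a decoder can thus be quantitatively very far from a guarantee for the trained autoencoder. A logistic decoder with the same Lorentz product has a polynomial guarantee.

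Our analysis has several limitations. It is a worst-case analysis of dense graphs, with unoptimized constants, and it does not predict the size of the bias on real networks. Theorems 6 and 7 concern the likelihood without a prior, and apply to PieClam when its fit is near-optimal for that likelihood. Finally, the proofs use the structure of the pairwise cone, and the optimal budget for other cones of non-negativity remains open.

# Appendix

## A Proofs

### A.1 Two Properties of the Pairwise Cone

The first property is that decoded graphs are close to step matrices in $\|\cdot\|_1$. For $0<\delta\le1$, put
$$M(C,\delta)=\lceil8C/\delta\rceil^{4C}.$$

**Lemma 10.** *Consider matrices indexed by a finite product set $\mathcal L\times\mathcal R$.*

*(a) Let $\mathbf u,\mathbf v\ge0$, let $\phi:\mathbb R_+\to[0,1]$ be monotone, and let $k\in\mathbb N$. There are partitions of the rows and of the columns, into at most $k$ classes each, and a $[0,1]$-valued matrix $\mathbf S$ constant on their products, such that $\|\phi(\mathbf u\mathbf v^\top)-\mathbf S\|_1\le4/k$.*

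*(b) Let $\mathbf X$ be a sum of $2C$ outer products of non-negative vectors. Then $1-e^{-\mathbf X}$ is within $\delta$ in $\|\cdot\|_1$ of a $[0,1]$-valued matrix that is constant on each part of a partition into at most $M(C,\delta)$ rectangles. If $\mathcal L=\mathcal R$, this is a step matrix with at most $M(C,\delta)$ classes.*

*Proof.* (a) If $|\mathcal L|\le k$, use singletons for the rows. Otherwise, order the rows by $\mathbf u$ and split them into $k$ intervals, each of size at most $2|\mathcal L|/k$. Replace $\mathbf u$ by its minimum on each interval. Every column of $\phi(\mathbf u\mathbf v^\top)$ is monotone, so its oscillations on the intervals sum to at most $1$. The replacement thus costs at most $2/k$. Now do the same for $\mathbf v$.

(b) Apply (a), with $k=\lceil8C/\delta\rceil$, to each of the $2C$ factors of $e^{-\mathbf X}$. All factors lie in $[0,1]$, so the error of the product is at most $8C/k\le\delta$. There are at most $k^{2C}$ row classes and $k^{2C}$ column classes. If $\mathcal L=\mathcal R$, take the common refinement of the two partitions. ∎

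The second property is that a relatively small number of extra communities cannot help much.

**Lemma 11.** *For all $C,R\ge1$, we have $\ell_C\le\ell_{C+R}+3\sqrt{R/C}$. Hence, every $\eta$-optimal $C$-fit $\mathbf X$ satisfies*
$$\ell(\mathbf X)-\ell(\mathbf Y)\le\eta+3\sqrt{R/C}\qquad\text{for all }\mathbf Y\in\mathcal K_{C+R}.\tag{1}$$

*Proof.* Let $\mathbf Y\in\mathcal K_{C+R}$ have finite loss, and put $\kappa=\sqrt{(R+1)/(C+R)}\le1$. Delete a uniformly random set of $R+1$ communities and add the constant matrix $\kappa$. The result lies in $\mathcal K_C$. On a non-edge, the loss increases by at most $\kappa$.

On an edge, let $\xi\in[0,1]$ be the deleted fraction of the entry of $\mathbf Y$, so that $\mathbb E\xi=\kappa^2$. Let $p$ and $p'$ be the old and new probabilities. By concavity, $p'\ge(1-\xi)p$. Also,
$$-\log p'\le-\log(1-e^{-\kappa})\le1/\kappa.$$
Using the first bound when $\xi\le1/2$ and the second otherwise, we obtain $\log(p/p')\le2\xi/\kappa$. The expected increase on each dyad is therefore at most $2\kappa\le3\sqrt{R/C}$. ∎

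### A.2 Proof of Universality With a Tuned Dimension

Among the $[0,1]$-valued step matrices of a given partition, $\Lambda$ is minimized by the matrix of block averages of $\mathbf A$. Let $H_K$ be the smallest such value over partitions with at most $K$ classes. Then
$$\log2\ge H_1\ge H_2\ge\cdots\ge0.$$

**Lemma 12.** *Let $\mathbf Q,\mathbf S\in[0,1]^{N\times N}$, where $\mathbf S$ is a step matrix with at most $K$ classes. If $\|\mathbf Q-\mathbf S\|_1\le\tau^2$ with $\tau>0$, then $H_K\le\Lambda(\mathbf Q)+3\tau$.*

*Proof.* Consider the step matrix $(\mathbf S+\tau)/(1+2\tau)$. At a given dyad, let $q$ and $s$ be the probabilities that $\mathbf Q$ and $\mathbf S$ assign to the observed entry of $\mathbf A$. The loss at this dyad is
$$-\log\frac{s+\tau}{1+2\tau}\le2\tau-\log(q+\tau)+\frac{|q-s|}{\tau}\le2\tau-\log q+\frac{|q-s|}{\tau}.$$
Averaging gives the result. ∎

The next lemma bounds the cut error *linearly* by an entropy decrement.

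**Lemma 13.** *Let $0<\tau\le1/2$, $K\ge1$ and $C\ge144K/\tau^4$. Put $K^+=4K\,M(C,\tau^2/3)$. Then every $(\tau^2/2)$-optimal $C$-fit satisfies*
$$\|\mathbf A-\mathbf P\|_\square\le2(H_K-H_{K^+})+11\tau.$$

*Proof.* Write $\Delta=H_K-H_{K^+}$ and fix $\mathcal U,\mathcal V\subset[N]$. Refine a partition attaining $H_K$ by $\mathcal U$ and $\mathcal V$. This gives a partition $\mathcal P$ with at most $4K$ classes, whose matrix $\mathbf B$ of block averages satisfies $\Lambda(\mathbf B)\le H_K$.

At a given dyad, we denote the entries of $\mathbf A,\mathbf B,\mathbf P,\mathbf X$ by $a,b,p,x$. On edges, $b,p>0$. On non-edges, $b,p<1$.

We use two comparisons. First, for $\lambda\ge0$ and every symmetric non-negative $\mathcal P$-step matrix $\mathbf Z$, inequality (1) gives
$$\ell(\mathbf X)-\ell(\lambda\mathbf X+\mathbf Z)\le\tau^2/2+3\sqrt{4K/C}\le\tau^2.\tag{2}$$
Second, let $\mathbf Q$ be obtained from $\mathbf P$ by applying, on each block of $\mathcal P$, some $3$-Lipschitz map $[0,1]\to[0,1]$. By Lemma 10(b), $\mathbf Q$ is within $\tau^2$ of a $[0,1]$-valued step matrix with at most $K^+$ classes. Lemma 12 then gives
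$$\Lambda(\mathbf B)-\Lambda(\mathbf Q)\le\Delta+3\tau.\tag{3}$$

*Step 1: bounding underestimation on unions of blocks.* Let $\mathcal S$ be a symmetric union of blocks. Apply (2) with $\lambda=1$ and $\mathbf Z=\tau\mathbf 1_{\mathcal S}\mathbf B$. On an edge in $\mathcal S$, the new probability $p'$ satisfies
$$e^{\tau b}\frac{p'}p=1+\frac{e^{\tau b}-1}{p}\ge1+\tau\frac bp\ge(1+\tau)\Big(\frac bp\Big)^{\tau/(1+\tau)},$$
where the last step is the weighted AM–GM inequality. On a non-edge in $\mathcal S$, the loss increases by $\tau b$. In both cases the loss decreases by at least
$$a\log(1+\tau)-\tau b+\frac{\tau}{1+\tau}\,a\log\frac bp.$$
Since $\langle\mathbf A\rangle_{\mathcal S}=\langle\mathbf B\rangle_{\mathcal S}\le1$ and $\log(1+\tau)\ge\tau-\tau^2/2$, we get
$$\langle\mathbf A\log(\mathbf B/\mathbf P)\rangle_{\mathcal S}\le\tfrac32\tau(1+\tau)\le3\tau.\tag{4}$$

Now take $\mathbf Q=\mathbf Pe^{\mathbf B-\mathbf P}$ on $\mathcal S$ and $\mathbf Q=\mathbf B$ elsewhere. The inequality $(1+p-b)e^{b-p}\le1$ gives
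$$1-pe^{b-p}\ge(1-b)e^{b-p}\ge0.$$
Thus $p\mapsto pe^{b-p}$ maps $[0,1]$ into itself, and its derivative lies in $[0,e]$. The same inequality gives
$$\Lambda(\mathbf B)-\Lambda(\mathbf Q)\ge\langle\mathbf B-\mathbf P+\mathbf A\log(\mathbf P/\mathbf B)\rangle_{\mathcal S}.$$
By (3) and (4),
$$\langle\mathbf A-\mathbf P\rangle_{\mathcal S}\le\Delta+6\tau.\tag{5}$$

*Step 2: bounding overestimation of the total density.* Let $\chi(p)=-\log(1-p)-p$. This function is non-negative and convex, with $\chi'(p)=p/(1-p)$. For $0\le t\le\tau$, set
$$\mathbf X_t=(1-t)\mathbf X+t\chi(\mathbf B).$$
Inequality (2) applies to $\mathbf X_\tau$. Blocks with $b=1$ contain only edges, and we treat the value $\chi(1)=\infty$ there as a limit of finite values.

Consider an edge with $b<1$, and let $p_t=1-e^{-x_t}$. Since $x_t=\chi(p_t)+p_t$, convexity gives
$$\frac{d}{dt}\log p_t=\frac{1-p_t}{p_t}\cdot\frac{\chi(b)-\chi(p_t)-p_t}{1-t}\ge\frac{(b-p_t)-(1-p_t)}{1-t}=-\frac{1-b}{1-t}.$$
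So, from $\mathbf X$ to $\mathbf X_\tau$, the loss on an edge decreases by at least $(1-b)\log(1-\tau)$. This also holds when $b=1$. On a non-edge, the loss decreases by exactly
$$\tau(x-\chi(b))=\tau b+\tau\log\frac{1-b}{1-p}.$$
We have $\langle\mathbf A(1-\mathbf B)\rangle=\langle(1-\mathbf A)\mathbf B\rangle\le1$ and $\log(1-\tau)+\tau\ge-\tau^2$. Hence (2) yields
$$\Big\langle(1-\mathbf A)\log\frac{1-\mathbf B}{1-\mathbf P}\Big\rangle\le2\tau.\tag{6}$$

Take $\mathbf Q=\mathbf Be^{\mathbf P-\mathbf B}$. As before, $1-be^{p-b}\ge(1-p)e^{p-b}\ge0$, and $p\mapsto be^{p-b}$ is a $1$-Lipschitz map of $[0,1]$ into itself. Therefore
$$\Lambda(\mathbf B)-\Lambda(\mathbf Q)\ge\Big\langle\mathbf P-\mathbf B+(1-\mathbf A)\log\frac{1-\mathbf P}{1-\mathbf B}\Big\rangle.$$
By (3) and (6),
$$\langle\mathbf P-\mathbf A\rangle\le\Delta+5\tau.\tag{7}$$

*Step 3: combining the bounds.* Adding (7) to (5), applied to the complement of $\mathcal S$, gives $\langle\mathbf P-\mathbf A\rangle_{\mathcal S}\le2\Delta+11\tau$. Thus $|\langle\mathbf A-\mathbf P\rangle_{\mathcal S}|\le2\Delta+11\tau$ for every symmetric union of blocks.

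Let $\mathcal S_1$ and $\mathcal S_2$ be the union and the intersection of $\mathcal U\times\mathcal V$ and $\mathcal V\times\mathcal U$. By symmetry,
$$\langle\mathbf A-\mathbf P\rangle_{\mathcal U\times\mathcal V}=\tfrac12\big(\langle\mathbf A-\mathbf P\rangle_{\mathcal S_1}+\langle\mathbf A-\mathbf P\rangle_{\mathcal S_2}\big),$$
and the lemma follows. ∎

*Proof of Theorem 6.* Put $\tau=\epsilon/22$ and $J=\lceil3/\epsilon\rceil$, and define
$$K_0=\lceil144/\tau^4\rceil,\qquad C_j=K_0K_j,\qquad K_{j+1}=4K_jM(C_j,\tau^2/3).$$
The list is $C_0,\ldots,C_{J-1}$. For every graph, some $j<J$ satisfies
$$H_{K_j}-H_{K_{j+1}}\le(\log2)/J\le\epsilon/4.$$
Since $\epsilon^2/1000\le\tau^2/2$, Lemma 13 bounds the error at $C_j$ by $\epsilon/2+11\tau=\epsilon$.

Finally, $C_j\le K_j^2$ and $\lceil24C_j/\tau^2\rceil\le K_j^3$. Hence
$$C_j\le K_{j+1}\le4K_j^{\,1+12K_j^2}\le2^{2^{K_j}},$$
and the list is bounded by $\operatorname{tow}(2J+\log^*K_0)=\operatorname{tow}(O(1/\epsilon))$. ∎

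### A.3 Construction of the Traps

Fix $\theta=10^{-7}$, and define
$$g(0)=-1-\theta,\qquad g(1)=2-\theta,\qquad g(2)=-2-\theta,\qquad g(j)=0\quad(j\ge3).$$
For a Poisson random variable $Z$ of mean $1$, direct calculation gives
$$\mathbb Eg(Z)=-\frac{5\theta}{2e},\qquad\mathbb Eg(1+Z)=-\frac{2\theta}e,\qquad\mathbb Eg(2+Z)=-\frac{2+\theta}e,\tag{8}$$
$$\mathbb E[(1+Z)g(Z)]=-\frac{9\theta}{2e},\qquad\mathbb E[(1-2^{-1-Z})g(Z)]\ge\frac1{8e}-\theta.\tag{9}$$

Let $\Omega=[r]^r$, and let $\nu(\omega,\omega')$ be the number of coordinates in which $\omega,\omega'\in\Omega$ agree. We regard $\nu$ as a matrix indexed by $\Omega\times\Omega$.

**Lemma 14.** *There is an absolute constant $0<\alpha<1$ such that, for all sufficiently large $r$ and all $\mathcal U,\mathcal V\subset\Omega$,*
$$\langle g(\nu)\rangle_{\mathcal U\times\mathcal V}\le4\cdot2^{-\alpha r}.$$

*Proof.* Let $0<\gamma<1/2$. Call a nonempty subset of $\Omega$ *spread* if its elements all agree on some set $I$ of at most $\gamma r$ coordinates, and a uniform element $\omega$ of the subset satisfies
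$$\Pr[\omega_J=w]\le\Big(\frac{1+\gamma}r\Big)^{|J|}\qquad\text{for all }J\subset[r]\setminus I,\ w\in[r]^J.\tag{10}$$

Every set $\mathcal U$ of density at least $(1+\gamma)^{-\gamma r}$ contains a spread set. To see this, let $\omega$ be uniform in $\mathcal U$. Choose an inclusion-maximal $I$ for which some $w$ satisfies $\Pr[\omega_I=w]\ge((1+\gamma)/r)^{|I|}$, noting that the empty set qualifies. By maximality, $\{\omega\in\mathcal U:\omega_I=w\}$ satisfies (10). The density assumption gives $\Pr[\omega_I=w]\le r^{-|I|}(1+\gamma)^{\gamma r}$, so $|I|\le\gamma r$.

Removing spread sets repeatedly, we partition each of $\mathcal U$ and $\mathcal V$ into spread sets and a remainder of density less than $2^{-\alpha r}$, where $\alpha=\gamma\log_2(1+\gamma)$. Since $g\le2$, the remainders contribute at most $4\cdot2^{-\alpha r}$. It remains to find $\gamma$ such that, for large $r$,
$$\mathbb Eg(\nu(\omega,\omega'))\le0\tag{11}$$
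whenever $\omega$ and $\omega'$ are independent and uniform in two spread sets.

If no such $\gamma$ exists, there is a sequence of counterexamples to (11) with $\gamma\to0$ and $r\to\infty$. Let $I$ and $I'$ be the fixed coordinates of the two sets. Write $\nu=j+\nu'$, where $j$ is the deterministic number of agreements in $I\cap I'$. A counterexample has $j\le2$, so we may pass to a subsequence on which $j$ is constant.

Fix $k\ge1$ and put $\kappa=(1+\gamma)^k$. Let $J$ be a set of $k$ coordinates disjoint from $I\cap I'$. Apply (10) to $\omega'$ on $J\cap I$, and then, conditionally on $\omega'$, to $\omega$ on $J\setminus I$. This gives
$$\Pr[\omega_J=\omega'_J]\le\kappa r^{-k}.$$
If $J$ is disjoint from $I\cup I'$, let $f$ and $f'$ be the densities of $\omega_J$ and $\omega'_J$ with respect to the uniform measure on $[r]^J$. They have mean $1$ and are at most $\kappa$. Averaging $(\kappa-f)(\kappa-f')\ge0$ gives
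$$\Pr[\omega_J=\omega'_J]\ge(2\kappa-\kappa^2)r^{-k}.$$
Along our sequence, $\kappa\to1$ and $|I\cup I'|=o(r)$. Summing over $J$, we obtain $\mathbb E\binom{\nu'}k\to1/k!$ for every $k$. Convergence of all binomial moments to these values implies convergence in distribution to $Z$ (Brun's sieve, see [2]). Thus the left side of (11) tends to $\mathbb Eg(j+Z)$, which is negative by (8). This is a contradiction. ∎

Let $\mathcal L$ and $\mathcal R$ be sets of nodes labelled by $\Omega$, with all labels used equally often within each set. We now regard $\nu$ as a matrix on $\mathcal L\times\mathcal R$, and define
$$\mathbf X^0=(1+\nu)\log2,\qquad\mathbf P^0=1-2^{-1-\nu},\qquad\mathbf W=\mathbf P^0\Big(1+\frac{g(\nu)}{12}\Big).$$
The entries of $\mathbf W$ lie in $[0.4,1]$. The matrix $\mathbf X^0$ is a sum of $r^2+1$ outer products of non-negative vectors: one constant term, and one term for each coordinate and each value of that coordinate.

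**Definition 15.** A *trap of order $r$* is a matrix $\mathbf G\in\{0,1\}^{\mathcal L\times\mathcal R}$ such that
$$\|\mathbf G-\mathbf W\|_\square\le\sigma_r:=\frac{2^{-r-2}}{M_r},\qquad\text{where }M_r=|\Omega|^2M(2^r,1/r).$$

Traps exist once $\mathcal L$ and $\mathcal R$ are large. Indeed, sample the entries of $\mathbf G$ independently with means $\mathbf W$. By Hoeffding's inequality and a union bound, the probability of failure is at most $2^{1+|\mathcal L|+|\mathcal R|}e^{-2\sigma_r^2|\mathcal L||\mathcal R|}$, which tends to zero.

If $\mathbf S$ is constant on each part of a partition into at most $M_r$ rectangles, then every trap satisfies
$$|\langle(\mathbf G-\mathbf W)\mathbf S\rangle|\le2^{-r-2}\max|\mathbf S|.\tag{12}$$

Let $\ell_{\mathbf G}$ denote the loss with target $\mathbf G$, averaged over $\mathcal L\times\mathcal R$. Put $c_1=\alpha/4$.

**Lemma 16.** *Let $\mathbf G$ be a trap of sufficiently large order $r$, and let $C\le2^{c_1r}$. If $\mathbf X$ is a sum of $2C$ outer products of non-negative vectors and $\mathbf P=1-e^{-\mathbf X}$, then*
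$$\ell_{\mathbf G}(\mathbf X)\ge\ell_{\mathbf G}(\mathbf X^0)+\tfrac15\langle(\mathbf P-\mathbf P^0)^2\rangle-\theta.\tag{13}$$
*If moreover $\ell_{\mathbf G}(\mathbf X)\le\ell_{\mathbf G}(\mathbf X^0)+\theta$, then $\langle\mathbf G-\mathbf P\rangle\ge0.0028$.*

*Proof.* We may assume that the loss is finite. Below, $o(1)$ refers to $r\to\infty$, uniformly in $\mathbf G$, $C$ and $\mathbf X$.

*The gradient.* Put $\boldsymbol\Gamma=\mathbf G/\mathbf P^0-1$ and $\beta=2^{-\alpha r}$. Then $|\boldsymbol\Gamma|\le1$ and
$$\boldsymbol\Gamma=\frac{g(\nu)}{12}+\frac{\mathbf G-\mathbf W}{\mathbf P^0}.$$
Lemma 14 remains true for rectangles in $\mathcal L\times\mathcal R$, since a bilinear form on $[0,1]^\Omega\times[0,1]^\Omega$ attains its maximum at a pair of vertices. Together with (12), it gives
$$\langle\boldsymbol\Gamma\rangle_{\mathcal U\times\mathcal V}\le\beta/3+2^{-r-1}\le\beta\qquad\text{for every rectangle}.\tag{14}$$
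At a uniform dyad, $\nu$ is binomial with parameters $r$ and $1/r$, so it converges in distribution to $Z$. By (9) and (12), for large $r$,
$$\langle\boldsymbol\Gamma\mathbf X^0\rangle\ge-\frac\theta{10},\qquad\langle\mathbf G-\mathbf P^0\rangle\ge\frac1{96e}-\frac\theta{12}-o(1)\ge0.0038.\tag{15}$$

*Truncation.* The factors of $\mathbf X=\sum_{c=1}^{2C}\mathbf u_c\mathbf v_c^\top$ may be arbitrarily large. We therefore set
$$\mathbf X'=\sum_{c=1}^{2C}\min(\mathbf u_c\mathbf v_c^\top,r),\qquad\mathbf P'=1-e^{-\mathbf X'}.$$
We have $\mathbf X'\le\mathbf X$, and $\mathbf X'\ge r$ wherever the two differ. Hence
$$|\mathbf P-\mathbf P'|\le e^{-r},\qquad\ell_{\mathbf G}(\mathbf X)\ge\ell_{\mathbf G}(\mathbf X')+\log(1-e^{-r}).\tag{16}$$
Apply Lemma 10(a) to each term, with $\phi(x)=\min(x,r)/r$ and $k=\lceil\beta^{-1/3}\rceil$. Each approximant is a combination of at most $k^2$ rectangles with coefficients in $[0,1]$. So (14) gives
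$$\langle\boldsymbol\Gamma\mathbf X'\rangle\le2Cr\,(k^2\beta+4/k)\le16Cr\beta^{1/3}=o(1).\tag{17}$$

*Convexity.* The loss on an edge is $\psi(x)=-\log(1-e^{-x})$. Its second derivative satisfies
$$\psi''(x)=\frac{e^{-x}}{(1-e^{-x})^2}\ge2e^{-2x}\ge\frac{d^2}{dx^2}\,\frac{(e^{-x}-e^{-x^0})^2}{2}.$$
It follows that
$$\psi(x)\ge\psi(x^0)+\psi'(x^0)(x-x^0)+\tfrac12(e^{-x}-e^{-x^0})^2.$$
The loss on a non-edge is linear. In both cases, the derivative at $x^0$ is the corresponding entry of $-\boldsymbol\Gamma$. Thus
$$\ell_{\mathbf G}(\mathbf X')-\ell_{\mathbf G}(\mathbf X^0)\ge\langle\boldsymbol\Gamma\mathbf X^0\rangle-\langle\boldsymbol\Gamma\mathbf X'\rangle+\tfrac12\langle\mathbf G(\mathbf P'-\mathbf P^0)^2\rangle.$$
With (15)–(17), this gives
$$\ell_{\mathbf G}(\mathbf X)-\ell_{\mathbf G}(\mathbf X^0)\ge\tfrac12\langle\mathbf G(\mathbf P-\mathbf P^0)^2\rangle-\theta/10-o(1).$$
By Lemma 10(b), $(\mathbf P-\mathbf P^0)^2$ is within $2/r$ in $\|\cdot\|_1$ of a $[0,1]$-valued matrix to which (12) applies. We may therefore replace the factor $\mathbf G$ by $\mathbf W\ge0.4$ at a cost of $o(1)$. This proves (13).

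Under the additional assumption, (13) gives $\langle(\mathbf P-\mathbf P^0)^2\rangle\le10\theta=10^{-6}$. Hence $\|\mathbf P-\mathbf P^0\|_1\le10^{-3}$, and (15) completes the proof. ∎

### A.4 Proof That No Fixed Dimension Is Universal

*Proof of Theorem 4.* Put $c_0=\min(c_1,\theta/2)$. Let $\mathbf A$ be bipartite, with equal sides $\mathcal L$ and $\mathcal R$, and with a trap $\mathbf G$ of order $r$ as its biadjacency matrix.

Let $\mathbf X$ be a $c_0$-optimal $C$-fit, and let $\mathbf X_*$ and $\mathbf P_*$ be the restrictions of $\mathbf X$ and $\mathbf P$ to $\mathcal L\times\mathcal R$. Lemma 16 applies to $\mathbf X_*$. With $\mu=\langle\mathbf X\rangle_{\mathcal L^2\cup\mathcal R^2}\ge0$, we have
$$\ell(\mathbf X)=\tfrac12\ell_{\mathbf G}(\mathbf X_*)+\mu.$$
Extend $\mathbf X^0$ symmetrically, with zeros inside each side. The extension lies in $\mathcal K_{r^2+1}\subset\mathcal K_C$ and has loss $\frac12\ell_{\mathbf G}(\mathbf X^0)$. Hence
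$$\ell_{\mathbf G}(\mathbf X_*)+2\mu\le\ell_{\mathbf G}(\mathbf X^0)+\theta.$$
Lemma 16 now gives both $\mu\le\theta$ and $\langle\mathbf G-\mathbf P_*\rangle\ge0.0028$. Since $\mathbf P\le\mathbf X$,
$$\langle\mathbf A-\mathbf P\rangle\ge0.0014-\theta>10^{-3}.\qquad∎$$

### A.5 Proof That a Tower Is Necessary

We combine traps of increasing orders, so that when the encoder has enough communities to escape one trap, it is caught by the next. All traps share one side. This allows each of $J$ traps to occupy an $\Omega(1/J)$ fraction of the dyads.

*Proof of Theorem 7.* Choose an absolute constant $r_1$ so large that $9r_1^{-1/2}\le\theta/8$ and that, for every $r\ge r_1$, Lemma 16 holds and $\lfloor2^{c_1r/3}\rfloor\ge4r/c_1$. Define
$$r_{j+1}=\lfloor2^{c_1r_j/3}\rfloor,\qquad J=2h.$$
Then $r_j\ge4^{j-1}r_1$ and $r_{j+2}\ge2^{r_j}$, so $r_{J+1}\ge\operatorname{tow}(h)$.

*The graph.* Take $N$ large and suitably divisible. Choose disjoint node sets of sizes
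$$|\mathcal L|=\frac N2,\qquad|\mathcal R_0|=\frac N4,\qquad|\mathcal R_j|=a_jN,\quad a_j=\frac18\Big(2^{-j}+\frac1J\Big)\quad(1\le j\le J).$$
This is possible because $\sum_{j=1}^Ja_j\le1/4$. For $j\ge1$, place a trap $\mathbf G_j$ of order $r_j$ between $\mathcal L$ and $\mathcal R_j$, using a separate labelling of $\mathcal L$ for each $j$.

Fix a power of two $n_0$ with $(M(r_1^3,1/8)+1)n_0^{-1/2}\le1/8$. Let $\mathbf H$ be a $\pm1$ Hadamard matrix of order $n_0$, blown up to $\mathcal L\times\mathcal R_0$ with cells of equal size. Place $\mathbf G_0=(1+\mathbf H)/2$ between $\mathcal L$ and $\mathcal R_0$. There are no other edges.

Put $c_2=\min(\theta/16,\,1/(32n_0^2))$, and let $\mathbf X$ be a $(c_2/h)$-optimal $C$-fit with $C\le\operatorname{tow}(h)$. Denote by $\mathbf X_j$ and $\mathbf P_j$ the restrictions of $\mathbf X$ and $\mathbf P$ to $\mathcal L\times\mathcal R_j$.

*Case 1: $C\le r_1^3$.* A Hadamard matrix of order $n_0$ has spectral norm $\sqrt{n_0}$, so $\|\mathbf H\|_\square\le n_0^{-1/2}$. Lemma 10(b) gives
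$$|\langle\mathbf P_0\mathbf H\rangle|\le1/8+M(r_1^3,1/8)\,n_0^{-1/2}.$$
Also, $\langle\mathbf G_0\mathbf H\rangle\ge1/2-n_0^{-1/2}$. Thus $\langle(\mathbf G_0-\mathbf P_0)\mathbf H\rangle\ge1/4$. Since $\mathbf H$ has $n_0^2$ cells, $\|\mathbf G_0-\mathbf P_0\|_\square\ge1/(4n_0^2)$. The rectangle $\mathcal L\times\mathcal R_0$ contains $1/8$ of all dyads, so
$$\|\mathbf A-\mathbf P\|_\square\ge1/(32n_0^2)\ge c_2/h.$$

*Case 2: $C>r_1^3$.* Choose $1\le j\le J$ with $r_j^3\le C\le r_{j+1}^3$. Then $C\le2^{c_1r_j}$. Set the features of all nodes in $\mathcal R_j$ to zero, and add the $r_j^2+1$ communities that represent the matrix $\mathbf X^0$ of the $j$th trap. This gives a matrix $\mathbf Y\in\mathcal K_{C+r_j^2+1}$.

Dyads that do not meet $\mathcal R_j$ are unchanged. Dyads that meet $\mathcal R_j$ but not $\mathcal L$ are non-edges, and have zero loss under $\mathbf Y$. The dyads between $\mathcal L$ and $\mathcal R_j$, in both orientations, form an $a_j$ fraction of all dyads. Hence, by (1),
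$$a_j\big(\ell_{\mathbf G_j}(\mathbf X_j)-\ell_{\mathbf G_j}(\mathbf X^0)\big)\le\ell(\mathbf X)-\ell(\mathbf Y)\le\frac{\theta}{8J}+3\sqrt{\frac2{r_j}}\le\frac\theta{8J}+\frac{9\cdot2^{-j}}{\sqrt{r_1}}\le\theta a_j.$$
Lemma 16 gives $\langle\mathbf G_j-\mathbf P_j\rangle\ge0.0028$. Therefore
$$\|\mathbf A-\mathbf P\|_\square\ge0.0028\cdot\frac{a_j}2\ge\frac{0.0028}{32h}\ge\frac{c_2}h.\qquad∎$$

### A.6 Proof That the Encoder Is Not Universal in Log Cut Distance

*Proof of Claim 2.* Put $R=200C_{\max}$. Take a graph with $N$ divisible by $R$ and $\|\mathbf A-1/2\|_\square\le\sigma:=10^{-3}R^{-2}$. A large random graph has this property.

Suppose that $\mathbf X\in\mathcal K_{C_{\max}}$ has $D_\square(\mathbf P\|\mathbf A)<1/50$. Then some $\lambda>\log50>3.9$ satisfies $\|\mathbf X-\lambda\mathbf A\|_\square<0.02$. In particular, $\langle\mathbf X\rangle\le2\lambda$.

For each of the $2C_{\max}$ vectors $\mathbf u_c,\mathbf v_c$, discard the $N/R$ nodes with the largest entries. The remaining set $\mathcal U$ has at least $0.99N$ nodes, and on $\mathcal U$ each vector is at most $R$ times its mean over $[N]$. Summing over the outer products gives
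$$|\langle(\mathbf A-1/2)\mathbf X\rangle_{\mathcal U\times\mathcal U}|\le\sigma R^2\langle\mathbf X\rangle\le0.002\lambda.$$
Moreover, $\langle\mathbf X\rangle_{\mathcal U\times\mathcal U}\ge\lambda(0.49-\sigma)-0.02$. Hence
$$\ell(\mathbf X)\ge\langle(1-\mathbf A)\mathbf X\rangle_{\mathcal U\times\mathcal U}\ge0.24\lambda-0.01>0.9>\log2+0.2.$$
So $\mathbf X$ is not a $0.2$-optimal $C$-fit for any $C\le C_{\max}$. ∎

## B Extended Related Work

### B.1 Regularity Through Optimization

Finkelshtein et al. [7] proved that, for dense graphs, near-minimizers of the Frobenius error among intersecting community graphs have cut error $O(K^{-1/2})$ at most ranks up to $K$. Kouchly et al. [14] extended this to directed graphs and a weighted cut norm. Błasiok et al. [4] showed that loss minimization gives multicalibration at all but a few model sizes, provided that a correction can be composed with the model at a small additive cost in size. The relation between such post-processing and calibration is studied in [5].

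These arguments convert a residual error into an improvement within a slightly larger model. Theorem 4 and Lemma 16 show that in IeClam a constant error can persist while the model grows exponentially.

### B.2 Maximum Likelihood Under Misspecification

In generalized linear models, the likelihood equations make the residuals orthogonal to the features when the link is canonical, and need not do so otherwise [15]. This classical fact is the source of the bias in Theorem 4. There, however, the features are fixed. Our lower bounds must hold when all features are learned, for every dimension in a tower-sized range. Statistical analyses of maximum likelihood for networks, such as [10, 16], control estimation error as the graph grows. The error studied here remains in that limit.

### B.3 Tower-Type Bounds

Gowers [12] proved that Szemerédi's regularity lemma requires a tower-type number of classes. Fox and Lovász [8] showed that the height is $\Theta(\epsilon^{-2})$ for a standard version of the lemma. Our search for two widely separated scales with nearly equal entropy follows the strong regularity lemma [1] and Tao's information-theoretic formulation [17]. The new ingredient in the upper bound is Lemma 13, which controls every near-maximizer at an intermediate dimension, with linear dependence on the entropy decrement.

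### B.4 Rectangle Inequalities

Lemma 14 is a corruption-type bound of the kind used in communication complexity, going back to the work of Babai, Frankl and Simon [3] on disjointness under product distributions. Rectangle inequalities that compare three distributions appear in the work of Klauck [13] and of Chakrabarti and Regev [6]. The decomposition into spread sets is the blockwise-density technique of Göös et al. [11]. We use the resulting inequality as the gradient of the likelihood, where it certifies that a biased code is globally near-optimal.
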